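# Viscosity iterative method for a sequence of quasi-nonexpansive mappings beyond contractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We remove the contraction hypothesis from the viscosity method of Aoyama–Kohsaka and Zhang–Wang for a sequence of quasi-nonexpansive mappings in a Hilbert space. The iteration and the other assumptions are kept. The viscosity mappings need only satisfy a growth bound and a condition of type $(S_+)$, and have a Lipschitz limit $f$ on the common fixed point set $\Omega$. We prove that the iterates are relatively compact and that their cluster set is chain transitive for the projected flow of $I-f$ on $\Omega$. They converge strongly whenever this flow has a globally asymptotically stable point. For bounded $\Omega$ and a single Lipschitz viscosity mapping, the last two statements have converses after one dimension is added to the space. We apply the results to nonmonotone variational inequalities and give four examples.

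*Keywords:* Quasi-nonexpansive mapping, viscosity iterative method, class $(S_+)$, projected flow, variational inequality.

*2020 MSC:* 47H10, 47J20, 47J25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $S:C\to C$ is *quasi-nonexpansive* if its fixed point set $Fix(S)$ is nonempty and $\|Sx-p\|\le\|x-p\|$ for $x\in C$, $p\in Fix(S)$. This set is then closed and convex. We call $I-S$ *demiclosed at* $0$ if $z\in Fix(S)$ whenever $z_k$ converges weakly to $z$ and $\|z_k-Sz_k\|\to0$. We write $S^\lambda=(1-\lambda)I+\lambda S$.

Moudafi [14] introduced the viscosity method, in which a contraction selects one fixed point of a nonexpansive mapping. Maingé [12] and Wongchan and Saejung [17] adapted it to quasi-nonexpansive mappings. Aoyama and Kohsaka [2] studied

$$x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)T_nx_n, \tag{1.1}$$

where $\{T_n\}$ is a strongly quasi-nonexpansive sequence with common fixed point set $\Omega$. They assumed that the $f_n$ are stable on $\Omega$ and are $\theta$-contractions with respect to $\Omega$. This means that, for some $\theta\in[0,1)$,

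$$\|f_n(x)-f_1(z)\|\le\theta\|x-z\|,\qquad x\in C,\ z\in\Omega,\ n\in\mathbb N. \tag{1.2}$$

Zhang and Wang [19] considered

$$x_{n+1}=\alpha_nf_n(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)S_i^{\lambda_n}x_n \tag{1.3}$$

under the following conditions.

**(ZW)** Each $S_i:C\to C$ is quasi-nonexpansive with $I-S_i$ demiclosed at $0$, and $\Omega=\bigcap_iFix(S_i)\ne\emptyset$. The sequence $\{\alpha_n\}$ decreases strictly from $\alpha_0=1$ to $0$, and $\sum\alpha_n=\infty$. Also $\lambda_n\in(0,1]$ and $0<\liminf\lambda_n\le\limsup\lambda_n<1$.

Their Theorem 3.1 states that (ZW) and (1.2) imply strong convergence of (1.3) to the fixed point of $P_\Omega\circ f_1$, where $P_\Omega$ is the metric projection.

The contraction hypothesis has been relaxed in several ways. Suzuki [16] used Meir–Keeler contractions, and Aoyama [1] used contraction-like mappings. The hybrid steepest descent method works with a strongly monotone operator [9, 18]. Under further restrictions there are results for paramonotone operators [18] and for convex hierarchical minimization [8]. Recent work on sharp parameter conditions, such as [15], keeps the contraction. All these results assume a form of monotonicity of $I-f$, where $f$ is the viscosity mapping.

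We show that no monotonicity is needed. Under conditions (A1)–(A3) of Section 3, all of which follow from (1.2), the sequence (1.1) is relatively compact and follows a flow on $\Omega$. It converges strongly if that flow has a globally asymptotically stable point (Theorem 3.1). The Lipschitz constant of $f$ may be arbitrarily large. For bounded $\Omega$, and with one extra coordinate, Theorem 3.7 shows that this criterion is also necessary for all runs to have the same limit, and it identifies all possible cluster sets.

The description of cluster sets by chain transitivity, and the idea of a converse, come from Benaïm and Hirsch [3, 4]. Mathkar and Borkar [13] used that theory for finite-dimensional iterations combining a fast nonlinear map with a slow drift. The theory requires relatively compact trajectories, and here the mappings $T_n$ need be neither compact, continuous nor metrically regular. Our main new step is Lemma 3.3, which proves compactness in this setting.

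## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. Cluster points are strong unless stated otherwise.

Let $\Omega\subset C$ be nonempty, closed and convex. We call a sequence of mappings $T_n:C\to C$ *admissible for* $\Omega$ if:

- **(T1)** $\|T_nx-p\|\le\|x-p\|$ for all $x\in C$, $p\in\Omega$ and $n\in\mathbb N$.
- **(T2)** If $n_k\to\infty$, $\{z_k\}\subset C$ is bounded and $\|z_k-p\|-\|T_{n_k}z_k-p\|\to0$ for some $p\in\Omega$, then $z_k-T_{n_k}z_k\to0$ and all weak cluster points of $\{z_k\}$ lie in $\Omega$.

The sequences in [2], which are strongly quasi-nonexpansive and satisfy the demiclosedness condition (Z) of that paper, are admissible. To see this, pass to strictly increasing $n_k$ and fill the missing indices with $p$.

**Lemma 2.1.** *Assume (ZW). Put $w_{n,i}=(\alpha_{i-1}-\alpha_i)/(1-\alpha_n)$ and $T_n=\sum_{i=1}^nw_{n,i}S_i^{\lambda_n}$. Then $\{T_n\}$ is admissible for $\Omega$, and (1.3) coincides with (1.1).*

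*Proof.* The weights are positive and sum to one. Put $Q_n(x)=\sum_{i\le n}w_{n,i}\|x-S_ix\|^2$. For $p\in\Omega$,

$$\|S_i^\lambda x-p\|^2\le\|x-p\|^2-\lambda(1-\lambda)\|x-S_ix\|^2 .$$

By convexity,

$$\|T_nx-p\|^2\le\|x-p\|^2-\lambda_n(1-\lambda_n)Q_n(x),\qquad \|T_nx-x\|^2\le Q_n(x).$$

This gives (T1). In the situation of (T2) it gives $Q_{n_k}(z_k)\to0$, so $z_k-T_{n_k}z_k\to0$. Since $w_{n,i}\ge\alpha_{i-1}-\alpha_i>0$ for $n\ge i$, we also have $z_k-S_iz_k\to0$ for each $i$. Demiclosedness completes the proof. □

An operator $F$ is of *class* $(S_+)$ (see [7]) if $z_k\rightharpoonup z$ and $\limsup\langle Fz_k,z_k-z\rangle\le0$ imply $z_k\to z$. Every strongly monotone operator is of this class. The class is preserved by adding a mapping $G$ that takes bounded sets to relatively compact sets, since then $\langle Gz_k,z_k-z\rangle\to0$.

**Lemma 2.2** ([5, Chapter III], [10]). *Let $F:\Omega\to H$ be $\ell$-Lipschitz. For each $a\in\Omega$ there is a unique locally Lipschitz curve $\xi:[0,\infty)\to\Omega$ with $\xi(0)=a$ such that, for almost every $t$,*

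$$\langle\dot\xi(t)+F\xi(t),\,v-\xi(t)\rangle\ge0\qquad\text{for all }v\in\Omega. \tag{2.1}$$

We write $\Phi_ta=\xi(t)$ and call $\Phi$ the *projected flow* of $F$ on $\Omega$. Its stationary points form the set

$$\Gamma=\{a\in\Omega:\langle Fa,v-a\rangle\ge0\ \text{for all }v\in\Omega\}=Fix\big(P_\Omega\circ(I-F)\big).$$

Taking $v=\xi(t\pm h)$ in (2.1) and letting $h\downarrow0$ gives

$$\langle F\xi,\dot\xi\rangle=-\|\dot\xi\|^2,\qquad\|\dot\xi\|\le\|F\xi\|\quad\text{a.e.} \tag{2.2}$$

Suppose $\langle Fa-Fa',a-a'\rangle\ge\eta\|a-a'\|^2$ on $\Omega$ for some real $\eta$. Adding (2.1) for two solutions gives

$$\|\Phi_ta-\Phi_ta'\|\le e^{-\eta t}\|a-a'\|. \tag{2.3}$$

The value $\eta=-\ell$ is always allowed, so $\Phi$ is a jointly continuous semiflow.

A point $\omega\in\Omega$ is *globally asymptotically stable* if $\Phi_ta\to\omega$ for every $a\in\Omega$, and $\sup_{t\ge0}\|\Phi_ta-\omega\|\to0$ as $a\to\omega$. In that case $\Gamma=\{\omega\}$.

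An $(\varepsilon,R)$-*chain* is a list $a_0,\dots,a_k$, with $k\ge1$, such that $\|\Phi_{t_j}a_j-a_{j+1}\|<\varepsilon$ for some times $t_j\ge R$. A nonempty compact set $L\subset\Omega$ is *chain transitive* if $\Phi_tL\subset L$ for all $t\ge0$ and, for all $a,a'\in L$ and $\varepsilon,R>0$, some $(\varepsilon,R)$-chain in $L$ leads from $a$ to $a'$.

The next lemma is a form of [3, Proposition 6.4].

**Lemma 2.3.** *Let $L$ be chain transitive, and let $V:L\to\mathbb R$ be continuous and nonincreasing along orbits. Put $\Lambda=\{a\in L:V(\Phi_1a)=V(a)\}$. If $V(\Lambda)$ has empty interior, then $\Lambda=L$.*

*Proof.* It suffices to show that $V$ is constant. If it is not, choose $c\in(\min V,\max V)\setminus V(\Lambda)$. On the compact set $L_c=\{V\le c\}$ we have $V\circ\Phi_1<c$. Hence there is $\delta>0$ with $V(\Phi_ta)\le c-\delta$ for all $a\in L_c$ and $t\ge1$. By uniform continuity of $V$, for small $\varepsilon$ no $(\varepsilon,1)$-chain in $L$ can leave $L_c$. This contradicts chain transitivity. □

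## 3. Main results

We replace (1.2) by the following conditions on the mappings $f_n:C\to C$.

- **(A1)** There are $\theta\in[0,1)$ and $b\ge0$ with $\|f_n(x)\|\le\theta\|x\|+b$ for all $x\in C$ and $n\in\mathbb N$.
- **(A2)** If $n_k\to\infty$, $z_k\in C$, $z_k\rightharpoonup z\in\Omega$, $z_k-T_{n_k}z_k\to0$ and $\limsup\langle z_k-f_{n_k}(z_k),z_k-z\rangle\le0$, then $z_k\to z$.
- **(A3)** There is a Lipschitz mapping $f:\Omega\to H$ such that $f_{n_k}(z_k)\to f(z)$ whenever $n_k\to\infty$, $z_k\in C$ and $z_k\to z\in\Omega$.

**Theorem 3.1.** *Let $\{T_n\}$ be admissible for $\Omega$, and let $\alpha_n\in(0,1]$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Assume (A1)–(A3), and let $\Phi$ be the projected flow of $F=I-f$ on $\Omega$. Define $\{x_n\}$ by (1.1) from any $x_1\in C$, and let $L$ be its set of cluster points. Then:*

(i) *$\{x_n\}$ is relatively compact, and $L$ is a nonempty compact connected subset of $\Omega$.*

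(ii) *$L$ is chain transitive for $\Phi$.*

(iii) *If $\Phi$ has a globally asymptotically stable point $\omega$, then $x_n\to\omega$, and $\omega$ is the unique fixed point of $P_\Omega\circ f$.*

*In particular, these conclusions hold for (1.3) under (ZW) and (A1)–(A3).*

The proof rests on three lemmas, in which we use the notation

$$y_n=T_nx_n,\qquad r_n=\|x_n-y_n\|,\qquad g_n=x_n-f_n(x_n),\qquad\tau_n=\sum_{j=1}^{n-1}\alpha_j.$$

**Lemma 3.2.** *The sequences $\{x_n\}$, $\{y_n\}$ and $\{g_n\}$ are bounded. For each bounded $B\subset\Omega$ there is $M$ such that, for all $p\in B$ and $n\in\mathbb N$,*

$$\|x_{n+1}-p\|^2\le\|y_n-p\|^2-2\alpha_n\langle g_n,x_n-p\rangle+M\alpha_n(r_n+\alpha_n). \tag{3.1}$$

*Proof.* Fix $p_0\in\Omega$ and put $b'=b+2\|p_0\|$. By (T1) and (A1),

$$\|x_{n+1}-p_0\|\le(1-(1-\theta)\alpha_n)\|x_n-p_0\|+\alpha_nb'.$$

Thus $\|x_n-p_0\|\le\max\{\|x_1-p_0\|,b'/(1-\theta)\}$, and the other two sequences are bounded as well. Next,

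$$\|x_{n+1}-p\|^2=\|y_n-p\|^2+2\alpha_n\langle f_n(x_n)-y_n,y_n-p\rangle+\alpha_n^2\|f_n(x_n)-y_n\|^2$$

and

$$\langle f_n(x_n)-y_n,y_n-p\rangle=-\langle g_n,x_n-p\rangle+\langle x_n-y_n,\,g_n+y_n-p\rangle .$$

Together with boundedness, these give (3.1). □

**Lemma 3.3.** *Every subsequence of $\{x_n\}$ has a further subsequence converging strongly to a point of $\Omega$.*

*Proof.* We consider a subsequence whose asymptotic radius relative to $\Omega$, in the sense of Edelstein [11], is largest, and examine the iterates shortly before it.

*Step 1: a subsequence of largest radius.* Let $W$ be the weak closure of $\{x_n\}$. It is bounded and lies in a separable closed subspace. Hence its weak topology is compact and is given by a metric $d_w$. Let $Z\subset W\times\mathbb R$ be the nonempty compact set of cluster points of $\hat x_n=(x_n,\|x_n\|^2)$ in this topology. For $\zeta=(x,s)\in Z$ put

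$$D_\zeta(v)=s-2\langle x,v\rangle+\|v\|^2,\qquad\rho(\zeta)=\inf_{v\in\Omega}D_\zeta(v).$$

If $\hat x_{n_k}\to\zeta$, then $\|x_{n_k}-v\|^2\to D_\zeta(v)$ for every $v$. Since $D_\zeta(v)=s-\|x\|^2+\|x-v\|^2$, we have

$$\rho(\zeta)=D_\zeta(P_\Omega x)\ge0,\qquad D_\zeta(v)\ge\rho(\zeta)+\|v-P_\Omega x\|^2\quad(v\in\Omega). \tag{3.2}$$

As an infimum of continuous functions, $\rho$ is upper semicontinuous on $Z$. It attains its maximum $\rho^*$ at some $\zeta^*=(x^*,s^*)$. By (3.2), it suffices to prove $\rho^*=0$. Fix $n_k\to\infty$ with $\hat x_{n_k}\to\zeta^*$, and put $p=P_\Omega x^*$.

*Step 2: earlier iterates.* Apply Lemma 3.2 with $B=P_\Omega(W)$. By (3.1) and (T1), there is $K\ge\sup_n\|g_n\|$ such that

$$\|x_n-v\|^2\le\|x_m-v\|^2+K(\tau_n-\tau_m),\qquad m\le n,\ v\in B. \tag{3.3}$$

Suppose that, along a subsequence of the indices $k$, we have $m_k\le n_k$, $m_k\to\infty$, $\limsup(\tau_{n_k}-\tau_{m_k})\le t$ and $\hat x_{m_k}\to\zeta=(x,s)$. By (3.2) and (3.3),

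$$\rho^*+\|P_\Omega x-p\|^2\le D_{\zeta^*}(P_\Omega x)\le\rho(\zeta)+Kt\le\rho^*+Kt .$$

Using also (3.3) with $v=p$, we obtain

$$\|P_\Omega x-p\|\le\sqrt{Kt},\qquad D_\zeta(p)\ge\rho^*-Kt. \tag{3.4}$$

*Step 3: choice of indices.* Fix $t>0$. For large $k$, let $m_k$ be the largest index with $\tau_{n_k}-\tau_{m_k}\ge t$. Then $m_k\to\infty$ and $\tau_{n_k}-\tau_{m_k}\to t$. Pass to a subsequence with $\hat x_{m_k}\to\zeta=(x,s)$, and put $q=P_\Omega x$. Define

$$E_j=2\langle g_j,x_j-q\rangle-M(r_j+\alpha_j)+\frac{\|x_j-q\|^2-\|y_j-q\|^2}{\alpha_j}.$$

By (3.1), $\alpha_jE_j\le\|x_j-q\|^2-\|x_{j+1}-q\|^2$. Therefore

$$\limsup_{k\to\infty}\sum_{j=m_k}^{n_k-1}\alpha_jE_j\le\rho(\zeta)-D_{\zeta^*}(q)\le\rho^*-\rho^*=0 .$$

Let $j_k$ minimize $E_j$ over $m_k\le j<n_k$. The weights in the sum total at least $t$, so $\limsup E_{j_k}\le0$.

The first two terms of $E_j$ are bounded and the third is nonnegative. Hence $\|x_{j_k}-q\|^2-\|y_{j_k}-q\|^2\to0$, and so $\|x_{j_k}-q\|-\|y_{j_k}-q\|\to0$. By (T2), $r_{j_k}\to0$. Returning to $E_{j_k}$, we get

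$$\limsup_{k\to\infty}\langle g_{j_k},x_{j_k}-q\rangle\le0 .$$

Pass to a further subsequence with $\hat x_{j_k}\to(z_t,s')$. By (T2), $z_t\in\Omega$. Applying (3.4) to both $\{m_k\}$ and $\{j_k\}$ gives

$$\|z_t-p\|\le\sqrt{Kt},\qquad\lim_k\|x_{j_k}-p\|^2\ge\rho^*-Kt,\qquad\limsup_k\langle g_{j_k},x_{j_k}-p\rangle\le K\sqrt{Kt}. \tag{3.5}$$

*Step 4: letting $t\to0$.* For each $l\in\mathbb N$, carry out Step 3 with $t=1/l$. From the resulting sequence $\{j_k\}$ choose an index $i_l\ge l$ such that $r_{i_l}\le1/l$, $d_w(x_{i_l},z_{1/l})\le1/l$, and the last two estimates in (3.5) hold at $i_l$ with error at most $1/l$.

Since $z_{1/l}\in W$ and $z_{1/l}\to p$, we have $p\in W$ and $x_{i_l}\rightharpoonup p$. Moreover,

$$r_{i_l}\to0,\qquad\limsup_l\langle g_{i_l},x_{i_l}-p\rangle\le0,\qquad\liminf_l\|x_{i_l}-p\|^2\ge\rho^*.$$

Condition (A2) gives $x_{i_l}\to p$. Hence $\rho^*=0$. □

By Lemma 3.3, $L$ is a nonempty compact subset of $\Omega$ and $d(x_n,L)\to0$. Let $v_n\in L$ be a point nearest to $x_n$. Then

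$$x_n-v_n\to0,\qquad r_n\to0,\qquad x_{n+1}-x_n\to0,\qquad g_n-Fv_n\to0. \tag{3.6}$$

The second limit follows from $r_n\le2\|x_n-v_n\|$, and the third from (1.1). The fourth follows by applying (A3) along convergent subsequences.

**Lemma 3.4.** *For all $R,\varepsilon>0$ there are $\delta>0$ and $N\in\mathbb N$ with the following property. If $n\ge m\ge N$, $\tau_n-\tau_m\le R$, $a\in L$ and $\|x_m-a\|\le\delta$, then*

$$\|x_n-\Phi_{\tau_n-\tau_m}a\|\le\varepsilon .$$

*Proof.* Let $\ell$ be a Lipschitz constant of $F$. The set $B=\{\Phi_ta:0\le t\le R,\ a\in L\}$ is compact. Put

$$\xi(s)=\Phi_{s-\tau_m}a,\qquad p_n=\xi(\tau_n),\qquad e_n=\|x_n-p_n\|^2 .$$

By (2.2), $\|\dot\xi\|\le\max_B\|F\|$ almost everywhere on $[\tau_m,\tau_m+R]$.

Consider $n\ge m$ with $\tau_{n+1}-\tau_m\le R$. Below, $o(1)$ tends to zero as $n\to\infty$, uniformly in $m$ and $a$. By (3.1), (T1) and (3.6),

$$\|x_{n+1}-p_n\|^2\le e_n-2\alpha_n\langle Fv_n,v_n-p_n\rangle+\alpha_no(1).$$

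By (3.6) and (2.1),

$$\begin{aligned}
-\langle p_{n+1}-p_n,x_{n+1}-p_n\rangle&=-\int_{\tau_n}^{\tau_{n+1}}\langle\dot\xi(s),v_n-\xi(s)\rangle\,ds+\alpha_no(1)\\
&\le\int_{\tau_n}^{\tau_{n+1}}\langle F\xi(s),v_n-\xi(s)\rangle\,ds+\alpha_no(1)\\
&=\alpha_n\langle Fp_n,v_n-p_n\rangle+\alpha_no(1).
\end{aligned}$$

Expand $\|x_{n+1}-p_{n+1}\|^2$ and use $\|p_{n+1}-p_n\|^2=O(\alpha_n^2)$. This gives

$$e_{n+1}\le e_n-2\alpha_n\langle Fv_n-Fp_n,v_n-p_n\rangle+\alpha_no(1)\le(1+2\ell\alpha_n)e_n+\alpha_n\eta_n,$$

where $0\le\eta_n\to0$ does not depend on $m$ or $a$. Iterating, we find

$$e_n\le e^{2\ell R}\Big(\delta^2+R\sup_{j\ge N}\eta_j\Big)\qquad\text{whenever }\tau_n-\tau_m\le R.$$

The right side is at most $\varepsilon^2$ for small $\delta$ and large $N$. □

*Proof of Theorem 3.1.* (i) Only connectedness remains. Suppose $L$ were the union of two disjoint nonempty compact sets. The sequence would then jump infinitely often between two neighbourhoods at positive distance from each other. This contradicts (3.6).

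(ii) Let $a\in L$ and $t\ge0$. Choose $m_k\to\infty$ with $x_{m_k}\to a$, and $n_k\ge m_k$ with $\tau_{n_k}-\tau_{m_k}\to t$. Lemma 3.4 gives $x_{n_k}\to\Phi_ta$, so $\Phi_ta\in L$.

Now let $a,a'\in L$ and $\varepsilon,R>0$. Apply Lemma 3.4 with $3R$ and $\varepsilon/2$, taking $\delta<\varepsilon/2$. Enlarge $N$ so that $\alpha_n\le R$ and $\|x_n-v_n\|\le\delta$ for $n\ge N$. Choose $m'>m\ge N$ with

$$\|x_m-a\|\le\delta,\qquad\|x_{m'}-a'\|\le\delta,\qquad\tau_{m'}-\tau_m\ge R.$$

There is a partition $m=m_0<\dots<m_k=m'$ with $R\le\tau_{m_{j+1}}-\tau_{m_j}\le3R$. Indeed, cut off blocks with lengths in $[R,2R]$, and merge any remainder shorter than $R$ with the last block. By Lemma 3.4, the list $a,v_{m_1},\dots,v_{m_{k-1}},a'$ is an $(\varepsilon,R)$-chain in $L$.

(iii) Fix $\varepsilon>0$. There is a relatively open neighbourhood $U$ of $\omega$ in $\Omega$ whose orbits stay within $\varepsilon$ of $\omega$. Every orbit enters $U$. By continuity of $\Phi$ and compactness of $L$, there is $R>0$ with $\|\Phi_ta-\omega\|\le\varepsilon$ for all $a\in L$ and $t\ge R$.

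Every point of $L$ is the end of an $(\varepsilon,R)$-chain in $L$, so it lies within $2\varepsilon$ of $\omega$. Thus $L=\{\omega\}$, and (i) gives $x_n\to\omega$. The last assertion of the theorem follows from Lemma 2.1. □

*Remark 3.5.* (a) Assume (1.2). Then (A1) holds, and (A3) holds with $f=f_1|_\Omega$. Condition (A2) follows from

$$\langle z_k-f_{n_k}(z_k),z_k-z\rangle\ge(1-\theta)\|z_k-z\|^2+\langle z-f(z),z_k-z\rangle .$$

By (2.3) with $\eta=1-\theta$, the fixed point of $P_\Omega\circ f_1$ is globally asymptotically stable. So Theorem 3.1 contains the main theorems of [19] and [2].

(b) Condition (A1) is automatic if $C$ is bounded, and in Theorem 3.1 it is used only for the boundedness in Lemma 3.2. Condition (A2) is automatic if $\dim H<\infty$. If all $f_n$ equal one Lipschitz mapping $f$, then (A3) holds, and (A2) holds whenever $I-f$ is of class $(S_+)$. This covers the sum of a contraction and a compact Lipschitz mapping with any Lipschitz constant.

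The next corollary gives criteria that do not mention the flow.

**Corollary 3.6.** *Assume the hypotheses of Theorem 3.1, and let $\Gamma=Fix(P_\Omega\circ f)$.*

(a) *If some $\omega\in\Omega$ satisfies $\langle z-f(z),z-\omega\rangle>0$ for all $z\in\Omega\setminus\{\omega\}$, then $x_n\to\omega$ and $\omega\in\Gamma$.*

(b) *If $f$ is nonexpansive on $\Omega$, then $L\subset\Gamma$. In particular, $\{x_n\}$ converges strongly if $\Gamma$ is a singleton.*

(c) *Suppose $I-f=\nabla\varphi$ on $\Omega$, where $\varphi$ is $C^1$ on a neighbourhood of $\Omega$. If $\varphi(\Gamma)$ has empty interior, then $L\subset\Gamma$. If $\Gamma$ is at most countable, then $\{x_n\}$ converges strongly to a point of $\Gamma$.*

*Proof.* By (2.1), for every orbit $\xi$ and every $p\in\Omega$,

$$\tfrac12\tfrac{d}{dt}\|\xi-p\|^2\le-\langle F\xi,\xi-p\rangle\quad\text{a.e.} \tag{3.7}$$

We apply Lemma 2.3 in each case.

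(a) Take $V=\|\cdot-\omega\|^2$. By (3.7), $V$ is nonincreasing along orbits and $\Lambda\subset\{\omega\}$. Hence $L=\{\omega\}$. Invariance of $L$ gives $\omega\in\Gamma$.

(b) By (A1) and (A3), the nonexpansive mapping $P_\Omega\circ f$ preserves the intersection of $\Omega$ with a large ball centred in $\Omega$. By Browder's fixed point theorem [6], $\Gamma$ is nonempty. It is also closed and convex. For $z\in\Omega$ and $p\in\Gamma$, nonexpansiveness of $f$ gives

$$\langle Fz,z-p\rangle\ge\tfrac12\|Fz-Fp\|^2+\langle Fp,z-p\rangle, \tag{3.8}$$

and both terms on the right are nonnegative. So $V=d(\cdot,\Gamma)^2$ is nonincreasing along orbits.

Let $a\in\Lambda$ and $p=P_\Gamma a$. Then $\|\Phi_ta-p\|$ is constant on $[0,1]$, so (3.7) and continuity give $\langle Fa,a-p\rangle\le0$. By (3.8), $Fa=Fp$ and $\langle Fp,a-p\rangle=0$. Thus $\langle Fa,v-a\rangle=\langle Fp,v-p\rangle\ge0$ for $v\in\Omega$, which means $a\in\Gamma$. Hence $V(\Lambda)\subset\{0\}$ and $L=\Lambda\subset\Gamma$.

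(c) Take $V=\varphi$. By (2.2), $\frac d{dt}\varphi(\xi)=-\|\dot\xi\|^2$, so $\Lambda\subset\Gamma$. This proves the first claim. If $\Gamma$ is at most countable, so is $\varphi(\Gamma)$. Then $L$ is a countable connected subset of $\Gamma$, hence a single point. □

We turn to the converse. Let $\Omega\subset H$ be nonempty, bounded, closed and convex. Let $f:H\to H$ be Lipschitz, satisfy the bound in (A1), and be such that $F=I-f$ is of class $(S_+)$. Put

$$\tilde H=H\times\mathbb R,\qquad\tilde\Omega=\Omega\times\{0\},\qquad\tilde f(x,h)=(f(x),1).$$

The constant sequence $f_n=\tilde f$ satisfies (A1)–(A3). Its projected flow on $\tilde\Omega$ is a copy of the projected flow $\Phi$ of $F$ on $\Omega$, because the last coordinate drops out of (2.1).

By a *run* we mean a sequence (1.1) with $C=\tilde H$, $f_n=\tilde f$, $\{T_n\}$ admissible for $\tilde\Omega$, and $\{\alpha_n\}$ as in Theorem 3.1.

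**Theorem 3.7.** *Let $\Omega$ be bounded and let $f$ be as just described.*

(i) *For $L\subset\Omega$, the set $L\times\{0\}$ is the cluster set of some run if and only if $L$ is chain transitive for $\Phi$.*

(ii) *For $\omega\in\Omega$, all runs converge strongly to $(\omega,0)$ if and only if $\omega$ is globally asymptotically stable for $\Phi$.*

*Both statements remain true if one allows only runs of the form (1.3), satisfying (ZW), in which all $S_i$ equal one continuous mapping.*

**Lemma 3.8.** *Let $a_j\in\Omega$ and $t_j\ge1$ satisfy $\|\Phi_{t_j}a_j-a_{j+1}\|\to0$. Put $\sigma_j=\sum_{i<j}t_i$, and define $X(\sigma_j+s)=\Phi_sa_j$ for $0\le s<t_j$. Let $\{\alpha_n\}$ and $\{\lambda_n\}$ be as in (ZW).*

*Then there are $N\in\mathbb N$, a continuous quasi-nonexpansive mapping $S:\tilde H\to\tilde H$ with $Fix(S)=\tilde\Omega$ and $I-S$ demiclosed at $0$, and points $x_n$ $(n\ge N)$ such that*

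$$x_{n+1}=\alpha_n\tilde f(x_n)+(1-\alpha_n)S^{\lambda_n}x_n. \tag{3.9}$$

*Moreover, $x_n-(\gamma(\tau_n),0)\to0$ for a Lipschitz curve $\gamma$ with $\gamma(s)-X(s)\to0$ as $s\to\infty$.*

*Proof. Step 1: removing the jumps.* Since $\Omega$ is bounded, (2.2) gives a common Lipschitz constant for all orbits. For $j\ge2$ put $a_j'=\Phi_{t_{j-1}}a_{j-1}$ and

$$\gamma(\sigma_j+s)=(1-s)\Phi_sa_j'+s\,\Phi_sa_j,\qquad0\le s\le1 .$$

Put $\gamma=X$ elsewhere. Then $\gamma$ is a Lipschitz curve in $\Omega$. By (2.3), the two orbits in this formula stay within $d_j=e^\ell\|a_j'-a_j\|$ of each other, where $\ell$ is a Lipschitz constant of $F$. Since $d_j\to0$, we have $\gamma-X\to0$.

On such an interval, $\dot\gamma$ differs by at most $d_j$ from the corresponding convex combination of the two velocities. Take the same combination of the inequalities (2.1), and replace both base points by $\gamma$. The error is $O(d_j)$ because $\Omega$ is bounded. Hence, for almost every $s$,

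$$\langle\dot\gamma(s)+F\gamma(s),p-\gamma(s)\rangle\ge-\varepsilon(s)\quad(p\in\Omega),\qquad\text{where }\varepsilon(s)\to0 .$$

Put $v_n=\gamma(\tau_n)$ and $\nu_n=-Fv_n-(v_{n+1}-v_n)/\alpha_n$. Averaging over $[\tau_n,\tau_{n+1}]$ gives a constant $K$ and numbers $0\le\varepsilon_n\to0$ with

$$\|\nu_n\|\le K,\qquad\langle\nu_n,p-v_n\rangle\le\varepsilon_n\quad(p\in\Omega). \tag{3.10}$$

*Step 2: the iterates.* Put $\beta_n=\alpha_n/(\lambda_n(1-\alpha_n))$, so that $\beta_n\to0$. Choose a strictly decreasing null sequence $c_n>2\varepsilon_n+(K^2+4)\beta_n$, and choose $N$ with $c_N\le1/2$. Define

$$h_N=c_N,\qquad h_{n+1}=\max\{c_{n+1},h_n-\alpha_n\}.$$

Then $h_n\ge c_n$ and $0<h_n-h_{n+1}\le\alpha_n$. Since $\sum\alpha_n=\infty$, we have $h_n=c_n$ infinitely often, so $h_n\downarrow0$. Put

$$\kappa_n=1-h_n+\frac{h_n-h_{n+1}}{\alpha_n}\in[\tfrac12,2],\qquad x_n=(v_n,h_n),\qquad u_n=x_n-\beta_n(\nu_n,\kappa_n).$$

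If $Sx_n=u_n$, the right side of (3.9) equals

$$\alpha_n\tilde f(x_n)+(1-\alpha_n)x_n-\alpha_n(\nu_n,\kappa_n)=(v_{n+1},h_{n+1}),$$

as required. By (3.10), for every $\tilde p\in\tilde\Omega$,

$$\|u_n-\tilde p\|^2-\|x_n-\tilde p\|^2\le\beta_n\big(2\varepsilon_n-h_n+(K^2+4)\beta_n\big)<0. \tag{3.11}$$

*Step 3: the mapping.* The bound (3.11) is uniform in $\tilde p$, the set $\tilde\Omega$ is bounded, and the $h_n$ decrease strictly. So there are pairwise disjoint closed balls $B_n$, with centres $x_n$ and radii $0<\delta_n\le\frac12\min\{h_n,\beta_n\kappa_n\}$, such that

$$\|u_n-\tilde p\|\le\|z-\tilde p\|,\qquad z\in B_n,\ \tilde p\in\tilde\Omega .$$

For $z\in B_n$ put $\chi_n(z)=1-\|z-x_n\|/\delta_n$ and

$$Sz=\chi_n(z)u_n+(1-\chi_n(z))P_{\tilde\Omega}z .$$

Outside these balls put $S=P_{\tilde\Omega}$. Then $Sx_n=u_n$, and $\|Sz-\tilde p\|\le\|z-\tilde p\|$ for all $z\in\tilde H$ and $\tilde p\in\tilde\Omega$. On $B_n$ the last coordinate of $z-Sz$ is at least $\delta_n$, so $Fix(S)=\tilde\Omega$.

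We have $d(\cdot,\tilde\Omega)\le\frac32h_n$ on $B_n$. Thus each point outside $\tilde\Omega$ has a neighbourhood meeting only finitely many balls, and $S$ is continuous there. At points of $\tilde\Omega$, continuity follows from quasi-nonexpansiveness.

Finally, suppose $z_k-Sz_k\to0$. Then $\{z_k\}$ visits each $B_n$ only finitely often. Outside the balls, $\|z-Sz\|=d(z,\tilde\Omega)$. It follows that $d(z_k,\tilde\Omega)\to0$, so all weak cluster points of $\{z_k\}$ lie in $\tilde\Omega$. □

*Proof of Theorem 3.7.* Theorem 3.1 gives "only if" in (i) and "if" in (ii).

After renumbering, the sequence in Lemma 3.8 is a run of the form (1.3) with $S_i=S$. Since $\gamma$ is Lipschitz and $\alpha_n\to0$, this run has the same cluster points as $(X(s),0)$ for $s\to\infty$. It converges exactly when $X$ does.

Let $L$ be chain transitive. Choose points $q_j\in L$ whose cluster set is $L$, and join $q_j$ to $q_{j+1}$ by a $(1/j,1)$-chain in $L$. Concatenate these chains. The resulting curve $X$ stays in $L$ and passes through every $q_j$, so its cluster set is $L$. This proves (i).

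Now suppose that all runs of the special form converge to $(\omega,0)$. Applying Lemma 3.8 to an exact orbit shows that $\Phi_ta\to\omega$ for every $a\in\Omega$. If $\omega$ were not globally asymptotically stable, there would be $\varepsilon>0$, points $a_j\to\omega$ and times $s_j\ge0$ with $\|\Phi_{s_j}a_j-\omega\|>\varepsilon$. Choose $t_j>\max\{1,s_j\}$ with $\|\Phi_{t_j}a_j-\omega\|\le1/j$. Lemma 3.8 then yields a run that does not converge to $(\omega,0)$, a contradiction. □

## 4. Application to variational inequality problem

For an operator $F:H\to H$, the problem $VI(\Omega,F)$ asks for $x^*\in\Omega$ with

$$\langle Fx^*,x-x^*\rangle\ge0,\qquad x\in\Omega .$$

Theorem 3.1 lets us use the hybrid steepest descent method when $F$ is not monotone.

**Theorem 4.1.** *Let $C=H$, and let $\{T_n\}$ and $\{\alpha_n\}$ be as in Theorem 3.1. Let $F:H\to H$ be $\ell$-Lipschitz and of class $(S_+)$. Suppose that*

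$$\langle Fx,x\rangle\ge\eta\|x\|^2-b_0,\qquad x\in H, \tag{4.1}$$

*for some $\eta>0$ and $b_0\ge0$. Fix $0<\mu<2\eta/\ell^2$ and $x_1\in H$, and define*

$$x_{n+1}=(I-\mu\alpha_nF)T_nx_n. \tag{4.2}$$

*Then $\{x_n\}$ is relatively compact, and its cluster set is chain transitive for the projected flow of $F$ on $\Omega$. It converges strongly to a solution of $VI(\Omega,F)$ in each of the following cases:*

(a) *the flow has a globally asymptotically stable point;*

(b) *some $\omega\in\Omega$ satisfies $\langle Fz,z-\omega\rangle>0$ for all $z\in\Omega\setminus\{\omega\}$;*

(c) *$F$ is a gradient and $VI(\Omega,F)$ has at most countably many solutions.*

*Proof.* With $f_n=(I-\mu F)T_n$, the iteration (4.2) is (1.1). By (4.1),

$$\|x-\mu Fx\|^2\le(1-2\mu\eta)\|x\|^2+2\mu b_0+\mu^2(\ell\|x\|+\|F0\|)^2 .$$

The coefficient of $\|x\|^2$ on the right is $1-2\mu\eta+\mu^2\ell^2<1$. Also $\|T_nx\|\le\|x\|+2\|p\|$ for $p\in\Omega$. Hence (A1) holds.

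If $z_k-T_{n_k}z_k\to0$, then $z_k-f_{n_k}(z_k)-\mu Fz_k\to0$. So (A2) follows from the $(S_+)$ property. If $z_k\to z\in\Omega$, then $T_{n_k}z_k\to z$ by (T1). So (A3) holds with $f=I-\mu F$.

The flows of $\mu F$ and $F$ differ only by a rescaling of time. Now apply Theorem 3.1 and Corollary 3.6. □

*Remark 4.2.* An $\eta_0$-strongly monotone Lipschitz operator on $H$ is of class $(S_+)$, satisfies (4.1) for every $\eta\in(0,\eta_0)$, and falls under case (a). This recovers the usual step range $0<\mu<2\eta_0/\ell^2$. Adding any Lipschitz mapping with relatively compact range preserves the $(S_+)$ property and (4.1), although it may destroy monotonicity.

## 5. Examples

The first two examples are covered by our results but violate (1.2). The last two show the limits of the hypotheses. In each of them we use (1.3) with parameters as in (ZW) and a single viscosity mapping.

**Example 5.1.** Let $C=H=\ell^2$, with unit vectors $e_i$. Let $\{S_i\}$ be any family as in (ZW) whose common fixed point set $\Omega$ is the nonnegative cone. For instance, $S_i$ may replace the coordinate $x(i)$ by $|x(i)|$. Fix $K>2$ and put

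$$f(x)=K\min\{|x(2)|,1\}\,e_1 .$$

Conditions (A1)–(A3) hold by Remark 3.5. The solutions of $\dot\xi=f(\xi)-\xi$ starting in $\Omega$ stay in $\Omega$, so they form the projected flow. The second coordinate decays like $e^{-t}$, and variation of constants gives

$$\|\Phi_ta\|\le(1+Kt)e^{-t}\|a\| .$$

Therefore $x_n\to0$ from every starting point.

On the other hand, $f(0)=0$ and $\langle z-f(z),z\rangle=2-K<0$ at $z=e_1+e_2$. Thus $f$ is not nonexpansive on $\Omega$, and $I-f$ is not even pseudomonotone there.

**Example 5.2.** Let $C=H$, let $\Omega$ be the closed unit ball, and let $e$ be a unit vector. Put $f(x)=2\sin(\langle x,e\rangle)e$. Then (A1)–(A3) hold, and $I-f$ is the gradient of the nonconvex function $\frac12\|x\|^2+2\cos\langle x,e\rangle$.

Since $2\sin s>s$ on $(0,1]$, we have $\Gamma=\{-e,0,e\}$. By Corollary 3.6(c), for every family as in (ZW) with this $\Omega$, the iterates converge strongly to one of these three points.

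**Example 5.3.** In Theorem 3.7 take $H=\mathbb R$, $\Omega=[0,1]$ and $f=P_\Omega$. The flow is the identity, so $[0,1]$ is chain transitive. The mapping $\tilde f$ is nonexpansive on $\mathbb R^2$, yet some run with a continuous $S$ has the whole segment $\tilde\Omega$ as its cluster set. So convergence can fail if $\theta=1$ is allowed in (1.2), and the uniqueness assumption in Corollary 3.6(b) cannot simply be dropped.

**Example 5.4.** Condition (A2) cannot be omitted. Let $C$ be the closed unit ball of $\ell^2$, and put $f(x)=P_C(2x)$. Thus $f(x)=c(x)x$, where $c\ge1$ and $c(x)=2$ for $\|x\|\le1/2$. Choose $N_k\ge k$ with

$$\prod_{n=k}^{N_k}(1+\alpha_n)\ge2^{k+2}.$$

Put $\varepsilon_k=1/(2N_k)$, and let all $S_i$ equal the linear nonexpansive mapping $(Sx)(k)=(1-\varepsilon_k)x(k)$. Then $\Omega=\{0\}$, conditions (ZW), (A1) and (A3) hold, and $0$ is trivially globally asymptotically stable.

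Start from $x_1(k)=2^{-k}$. All coordinates remain positive, and

$$x_{n+1}(k)\ge(1-\varepsilon_k)\big(1+\alpha_n(c(x_n)-1)\big)x_n(k).$$

If $\|x_n\|\le1/2$ for all $n\ge k$, then

$$x_{N_k+1}(k)\ge2^{-k}(1-\varepsilon_k)^{N_k}2^{k+2}\ge2,$$

which is impossible in $C$. Hence $\|x_n\|>1/2$ infinitely often, and $\{x_n\}$ does not converge strongly to $0$.
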